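# Minimizing a monotone risk is as easy as estimating it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which risk criteria can be minimized by stochastic gradient methods with concomitant parameters, and how fast, when losses are convex and possibly heavy-tailed. We answer this for every law-invariant, sublinear, translation-equivariant criterion. Suppose the criterion is monotone, and that its value on one scalar random variable can be estimated to accuracy $\varepsilon$ from $m$ samples. Then it can be minimized to accuracy $O(\varepsilon)$, in any dimension, with $O(m\log^3 m)$ stochastic gradients. This is optimal up to the logarithms, and one formula gives the rate. For the $\chi^2$-constrained risk, a location and a scale are the only extra variables needed. If the criterion is not monotone, no dimension-free guarantee is possible. As a consequence, we determine the dimension-free minimax error of mean plus standard deviation minimization up to a factor $\sqrt{\log n}$.

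## 1 Introduction

For the expected value of a convex Lipschitz loss, stochastic gradient descent (SGD) has error of order $n^{-1/2}$ after $n$ samples, in any dimension [1]. This is also the error of estimating one scalar mean. Many learning problems call for other properties of the loss distribution, such as conditional value-at-risk (CVaR), spectral risks, or distributionally robust optimization (DRO) risks. A basic example is the *mean-SD* criterion
$$\mathrm{MS}_\lambda(Y):=\mathbf EY+\sqrt{\lambda\,\mathbf VY},$$
where $\mathbf V$ denotes variance [2]. Holland [3] proposes to minimize it under heavy tails by adjoining a location and a scale to the decision and applying SGD to all three. He shows that the joint objective is neither convex nor smooth, and leaves open what a stochastic optimizer can guarantee.

The known guarantees treat one family of criteria at a time. The usual convex substitute for mean-SD is the $\chi^2$-constrained DRO risk [4]. For bounded losses, Levy et al. [5] obtain nearly optimal gradient complexity for CVaR and for the *penalized* $\chi^2$ risk. For the constrained risk they need $\widetilde O(\varepsilon^{-3})$ gradients, against a lower bound of order $\varepsilon^{-2}$ [5, 6]. Jia et al. [7] obtain nearly optimal complexity for mean-semideviation risks through an auxiliary scale, and Mehta et al. [8] study spectral risks. For general criteria there are plug-in estimation rates [9] and uniform convergence bounds [10], but the resulting learning guarantees depend on the dimension or complexity of the decision set. We know of no result that gives the optimal gradient complexity for a general coherent risk, even with bounded losses.

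In this paper we show that the equivalence between minimization and scalar estimation holds for every monotone criterion, under any moment of order $p>1$. For every non-monotone criterion, dimension-free minimization is impossible. The setting and a summary are in §2, and the algorithms and results are in §3. All proofs are in the appendix.

## 2 Background

### 2.1 Criteria and learning problems

A *criterion* is a real functional $R$ of bounded random variables on a standard atomless probability space. We require that $R(Y)$ depend only on the law of $Y$, and that
$$R(Y+Y')\le R(Y)+R(Y'),\qquad R(tY+c)=tR(Y)+c\quad(t\ge0,\ c\in\mathbb R).$$
It is *monotone*, or coherent, if $Y\le Y'$ implies $R(Y)\le R(Y')$. By Kusuoka's theorem [11, 12], a monotone criterion satisfies
$$R(Y)=\sup_{g\in\mathcal G}\int_0^\infty g\big(\mathbf P(Y>x)\big)\,dx\qquad(Y\ge0).\tag{1}$$
Here $\mathcal G$ is a set of concave nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$. We use (1) to define $R$ on unbounded $Y\ge0$. Then $R(Y)=\sup_M R(Y\wedge M)$, so monotonicity and subadditivity are retained.

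Fix $p\in(1,\infty]$, with $1/\infty=0$. A *learning problem* consists of a closed convex set $\mathcal H\subset\mathbb R^d$ of Euclidean diameter at most one, a nonnegative loss $\ell(h;z)$ that is convex in $h$, and a data distribution. Write $L(h)=\ell(h;Z)$, and let $G(h)$ be a measurable choice of subgradient. Our only distributional assumption is
$$\|L(h)\|_p\le1\quad\text{and}\quad\big\|\,|G(h)|\,\big\|_p\le1\qquad\text{for each }h\in\mathcal H.\tag{2}$$
Other scales are covered by homogeneity. The *excess risk* of $h$ is $R(L(h))-\inf_{h'}R(L(h'))$.

We compare two minimax errors, both based on $n$ independent samples:
$$\mathrm{Opt}_n:=\sup_{d,\mathcal H,\ell}\ \inf_{\hat h}\ \sup_{Z\text{ satisfying }(2)}\mathbf E\big[\text{excess risk of }\hat h\big],$$
$$\mathrm{Est}_n:=\inf_{\widehat R}\ \sup_{Y\ge0,\ \|Y\|_p\le1}\mathbf E\big|\widehat R-R(Y)\big|.$$
The learner in $\mathrm{Opt}_n$ knows $\ell$ and may use unlimited computation. Our algorithms use one loss value and one subgradient per sample.

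### 2.2 Good-enough concomitant parameters

CVaR at tail probability $\alpha\in(0,1]$ corresponds to $g(s)=\min(s/\alpha,1)$ in (1). It satisfies [13]
$$C_\alpha(Y)=\min_a\Big\{a+\frac{\mathbf E(Y-a)_+}{\alpha}\Big\}=\max\Big\{\frac{\mathbf E\tau Y}{\alpha}:0\le\tau\le1,\ \mathbf E\tau=\alpha\Big\}.\tag{3}$$
For $Y\ge0$, the minimum is attained at the quantile $q_\alpha=\inf\{x\ge0:\mathbf P(Y>x)\le\alpha\}$. The maximum is attained at a function $\tau$ of $Y$.

The $\chi^2$-constrained risk is
$$D_\lambda(Y):=\sup\{\mathbf EwY: w\ge0,\ \mathbf Ew=1,\ \mathbf E(w-1)^2\le\lambda\}.$$
Dropping $w\ge0$ gives $\mathrm{MS}_\lambda$, so $D_\lambda\le\mathrm{MS}_\lambda$. For bounded $Y$ and $\lambda>0$, duality [14] gives $D_\lambda(Y)=\inf_{a\in\mathbb R,\,b>0}\mathbf E\Psi(Y,a,b)$, where
$$\Psi(y,a,b):=\max_{w\ge0}\Big\{wy+a(1-w)+\frac b2\big(\lambda-(w-1)^2\big)\Big\}.\tag{4}$$

The optimal $a$ and $b$ change with the decision. Estimating them accurately at every step would multiply the cost of estimation by the number of steps. In mean estimation, a jointly fitted scale can serve its purpose without being accurate [15, 16], and this observation motivates [3]. We use it in the following form. We never show that our concomitant parameters are close to their optimal values. We show only that they have small regret, and that the sample weights they produce are rarely large.

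### 2.3 A common rate for the two problems

For a monotone criterion, define
$$\omega(\alpha):=\sup\{R(Y):Y\ge0,\ \|Y\|_p\le1,\ \mathbf P(Y>0)\le\alpha\},\qquad r_n:=\sup_{1/n\le\alpha\le1}\frac{\omega(\alpha)}{\sqrt{n\alpha}}.\tag{5}$$
Thus $\omega(\alpha)$ is the most risk that an event of probability $\alpha$ can carry, and $n\alpha$ is the expected number of samples in that event.

We also use $\varphi(\alpha):=R(\mathbf 1_A)$ for $\mathbf P(A)=\alpha$, known as the fundamental function of $R$ [17]. When $p=\infty$, we have $\omega=\varphi$.

### 2.4 Overview of contributions and limitations

Our main result is that $r_n$ governs both $\mathrm{Opt}_n$ and $\mathrm{Est}_n$, and that a single-loop gradient method attains it (§3.1–§3.2). For $D_\lambda$, a method with $O(d)$ arithmetic and one projection per step closes the gap in [5] up to one logarithm (§3.3). In §3.4 we show that monotonicity is necessary, and we treat mean-SD.

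The results have several limitations. Losses are convex and nonnegative, and criteria are positively homogeneous. Unlike the procedure in [3], our algorithms use a known moment bound. The general algorithm is nearly optimal in its number of gradients, but each step includes a convex projection on auxiliary variables whose number grows with the accuracy. We do not claim that the logarithms are necessary, and we report no experiments.

## 3 Theory

### 3.1 The rate for monotone criteria

**Theorem 1.** *Let $R$ be a monotone criterion and let $p\in(1,\infty]$. For every $n\ge1$,*
$$\mathrm{Opt}_n\ge r_n/30\qquad\text{and}\qquad\mathrm{Est}_n\ge r_n/30.$$
*For all integers $m\ge1$ and $n\ge m\log_2^3(2m)$,*
$$\mathrm{Opt}_n\le170\,r_m\qquad\text{and}\qquad\mathrm{Est}_n\le5\,r_m.$$

So if either problem can be solved to accuracy $\varepsilon$ with $m$ samples, the other can be solved to accuracy $O(\varepsilon)$ with $O(m\log^3(2m))$ samples. The constants do not depend on $R$, $p$ or $d$.

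The logarithms multiply the sample size, so the theorem remains informative for very slow rates. In particular, $\mathrm{Opt}_n\to0$ if and only if $\omega(\alpha)\to0$ as $\alpha\to0$. This fact and the following examples are verified in §A.1.

| Criterion | Conditions | Order of $r_n$ |
|---|---|---|
| Mean | $p>1$ | $n^{-\min(1/2,\,1-1/p)}$ |
| CVaR $C_\beta$ | $p\ge2$, $n\beta\ge1$ | $\beta^{-1/p}(n\beta)^{-1/2}$ |
| $\chi^2$ risk $D_\lambda$ | $p\ge2$, $\lambda\le n$ | $n^{-1/2}+\sqrt\lambda\,n^{1/p-1/2}$ |
| $\mathbf EY+\lVert(Y-\mathbf EY)_+\rVert_q$ | $1\le q\le p$ | $n^{-\min(1/2,\,1/q-1/p)}$ |
| Kullback–Leibler DRO, fixed radius | $p=\infty$ | $1/\log(en)$ |

### 3.2 Deriving an algorithm for a general criterion

Fix $m$ with $r:=r_m<\infty$, and put
$$M=m^{1/p},\qquad\Lambda=\lfloor\log_2m\rfloor+1,\qquad n=m\Lambda^3,\qquad\alpha_k=k/m\quad(1\le k\le m).$$
For a probability vector $\pi$, let $R_\pi=\sum_k\pi_kC_{\alpha_k}$. Let $\Pi$ be the set of $\pi$ with $R_\pi\le R$. It is compact and convex, and it does not depend on the learning problem. Lemma 9 shows that $\max_{\pi\in\Pi}R_\pi$ approximates $R$. By (3), this suggests descending in $(h,a)$ and ascending in $\pi$ on
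$$\sum_k\pi_k\Big[a_k+\frac{\mathbf E(L(h)-a_k)_+}{\alpha_k}\Big].\tag{6}$$

A direct use of stochastic saddle-point bounds [18] loses polynomial factors in $m$. There are $m$ thresholds, the levels have very different scales, and a threshold that is too low gives large weight to many samples.

To deal with this, group the levels into blocks $K_j=\{k\le m:2^j\le k<2^{j+1}\}$ for $0\le j<\Lambda$, and set
$$s_j=2^j/m,\qquad u_j=s_j^{-1/p},\qquad\varphi_j=\varphi(s_j).$$
Quantiles are ordered. We therefore learn the *increments* of the thresholds within each block by exponential weights, as in online isotonic regression [19]. For $\pi$ we use a weighted entropy, as in multi-scale online learning [20], with weights taken from $\varphi$:
$$B(\pi,\pi'):=\sum_k\frac{\pi_k\log(\pi_k/\pi'_k)-\pi_k+\pi'_k}{\varphi(\alpha_k)}.$$
Projecting $\pi'$ onto $\Pi$ means minimizing $B(\cdot,\pi')$ over $\Pi$.

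> **Algorithm 1 (concomitant thresholds and tail weights).**
>
> **Set** $\eta=1/(3\Lambda mr)$ and $\gamma_j=2^{-j/2}/(4\Lambda)$.
>
> **Initialize** $h_1\in\mathcal H$. Let $\theta^j$ be uniform on $K_j\cup\{0\}$, and let $\pi_1$ be the projection of $(\varphi(\alpha_k)/m)_k$ onto $\Pi$.
>
> **For** $t=1,\dots,n$:
> 1. For each $j$ and $k\in K_j$, set $a_{tk}=2u_j\sum_{l\in K_j,\,l\ge k}\theta^j_l$.
> 2. Draw $Z_t$, and evaluate the loss $L_t$ and subgradient $G_t$ at $h_t$. Put $I_{tk}=\mathbf 1\{L_t>a_{tk}\}$ and $W_t=\sum_k\pi_{tk}I_{tk}/\alpha_k$.
> 3. Set $h_{t+1}=\mathrm{Proj}_{\mathcal H}\big(h_t-W_tG_t\big/(2\sum_{i\le t}W_i^2|G_i|^2)^{1/2}\big)$, with $0/0=0$.
> 4. For each $j$, multiply $\theta^j_l$ by $\exp(-\gamma_jy_{tl})$ and renormalize. Here $y_{t0}=0$, and $y_{tl}=\frac{s_j}{2\varphi_j}\sum_{k\in K_j,\,k\le l}\pi_{tk}(1-I_{tk}/\alpha_k)$ for $l\in K_j$.
> 5. Put $c_{tk}=a_{tk}+(L_t\wedge M-a_{tk})_+/\alpha_k$. Let $\pi_{t+1}$ be the projection of $\big(\pi_{tk}e^{\eta\varphi(\alpha_k)c_{tk}}\big)_k$ onto $\Pi$.
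>
> **Return** $\hat h=n^{-1}\sum_{t\le n}h_t$.

The decision is updated by ordinary adaptive SGD, with each gradient multiplied by a scalar. The next result is the sense in which the thresholds are good enough. Write $W_{tj}=\sum_{k\in K_j}\pi_{tk}I_{tk}/\alpha_k$ and $\xi_{tj}=s_jW_{tj}/(2\varphi_j)$.

**Proposition 2 (Large weights are rare).** *Under (2), each block satisfies $0\le\xi_{tj}\le1$ and $\mathbf E\sum_t\xi_{tj}\le23\,ns_j$.*

If every threshold were the exact quantile of the current loss, the same bound would hold with 1 in place of 23. The algorithm thus gets the variance control that exact quantiles would give, however quickly the loss distribution changes.

**Theorem 3.** *Under (2), Algorithm 1 has expected excess risk at most $170\,r_m$.*

Standard repetition and validation then give an exponentially small failure probability.

**Corollary 4.** *Under (2), for any $k\ge1$, a total of $2km\Lambda^3$ samples suffices for excess risk at most $380\,r_m$ with probability at least $1-2^{-k}-ke^{-k/8}$.*

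### 3.3 A location and a scale suffice for the $\chi^2$ risk

For $D_\lambda$ we can work with three variables $(h,a,b)$, as in [3]. The derivative of (4) in $b$ is unbounded as $b\to0$. The remedy is to take the gradient step in $1/b$, which is mirror descent with a logarithmic barrier.

> **Algorithm 2 (concomitant location and scale).**
>
> **Set** $M=n^{1/p}$, $N=n/\log(en)$, $b_1=M/\sqrt\lambda$, $b_{\min}=b_1/\sqrt N$ and $\eta=1/(2M\sqrt{\lambda N})$. Take $h_1\in\mathcal H$ and $a_1=0$.
>
> **For** $t=1,\dots,n$:
> 1. Draw $Z_t$ and evaluate $L_t,G_t$ at $h_t$. Put $w_t=\big(1+(L_t\wedge M-a_t)/b_t\big)_+$.
> 2. Update $h_t$ as in Algorithm 1, with $w_t$ in place of $W_t$.
> 3. Set $a_{t+1}=\mathrm{Proj}_{[0,M]}\big(a_t+M(w_t-1)/\sqrt{\lambda n}\big)$.
> 4. Set $1/b_{t+1}=\min\big\{1/b_{\min},\ 1/b_t+\eta\big(\lambda-(w_t-1)^2\big)\big\}$.
>
> **Return** $\hat h=n^{-1}\sum_{t\le n}h_t$.

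**Theorem 5.** *Assume (2) with $p\in[2,\infty]$, and let $\lambda>0$. Then Algorithm 2 satisfies*
$$\mathbf ED_\lambda(L(\hat h))-\inf_hD_\lambda(L(h))\le\frac4{\sqrt n}+10\,n^{1/p}\sqrt{\frac{\lambda\log(en)}n}.$$

For $\lambda\le n$, this matches the lower bound in Theorem 1 up to $\sqrt{\log(en)}$. For bounded losses and gradients, the complexity is $\widetilde O((1+\lambda)\varepsilon^{-2})$. The use of an auxiliary scale is shared with [3, 5, 7]. Here it needs no mini-batches, multilevel estimates or outer search.

### 3.4 Non-monotone criteria and the mean-SD objective

If $R$ is not monotone, shifting and rescaling gives variables with
$$0\le Y\le Y'\le1,\qquad\Gamma:=R(Y)-R(Y')>0.$$

**Proposition 6 (Monotonicity is necessary).** *For such a criterion, the following hold even for convex 1-Lipschitz losses with values in $[0,1]$.*

1. *For every $n$, we have $\mathrm{Opt}_n\ge\Gamma/32$. Dimension $O(n)$ suffices for this, with a constant depending on $R,Y,Y'$.*
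2. *In dimension $d$, suppose a learner accesses the loss only through at most $e^{d/4}/2-1$ evaluations of values and subgradients on $\mathcal H$. Then on some problem its excess risk is at least $\Gamma/8$ with probability at least $1/2$.*

The mean-SD criterion is non-monotone for every $\lambda>0$. Combining our bounds gives its minimax error.

**Corollary 7.** *Let $R=\mathrm{MS}_\lambda$ with $\lambda>0$, let $p\in[2,\infty]$ and $n\ge2$, and put*
$$e_n:=\min(\lambda,\sqrt\lambda)+n^{-1/2}+\sqrt\lambda\,n^{1/p-1/2}.$$
*There are absolute constants $c,C>0$ such that $c\,e_n\le\mathrm{Opt}_n\le C\sqrt{\log(en)}\,e_n$. Algorithm 2 attains the upper bound.*

The three terms are the costs of non-monotonicity, of ordinary sampling error, and of unseen tails. When $p=2$, the last term equals $\sqrt\lambda$, the order of the whole deviation penalty. When $p>2$ and $\lambda$ is small, the error can be brought down to order $\lambda$, but no lower. These limits apply to every learner, including the modified Sun-Huber procedure of [3].

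## A Technical appendix

### A.1 Basic facts

By (1), $\varphi=\sup_{g\in\mathcal G}g$. Hence $\varphi$ is nondecreasing, $\varphi(s)/s$ is nonincreasing, and $\varphi(s)\ge s$. The next two lemmas use the notation of §3.2.

**Lemma 8.** *Let $s\in[1/m,1]$, and let $Y\ge0$ satisfy $\|Y\|_p\le1$. Then:*

- *(a) $\varphi(s)s^{-1/p}\le r\sqrt{ms}$.*
- *(b) $M\varphi(s)/s\le mr$.*
- *(c) $R((Y-M)_+)\le r$ and $\mathbf E(Y-M)_+\le M/m$.*
- *(d) If $0\le\xi\le1$ and $\mathbf E\xi\le\kappa s$ with $\kappa\ge1$, then $(\varphi(s)/s)^2\,\mathbf E[\xi\,(Y\wedge M)^2]\le\kappa mr^2$.*

*Proof.* For (a), test (5) with $s^{-1/p}\mathbf 1_A$, where $\mathbf P(A)=s$. For (b), use $\varphi(s)/s\le m\varphi(1/m)$ and apply (a) at $1/m$.

For (c), Markov's inequality gives $\mathbf P(Y>M)\le1/m$, and we have $\omega(1/m)\le r$. Hölder's inequality gives $\mathbf E(Y-M)_+\le m^{1/p-1}$.

For (d) with $p\ge2$, Hölder's inequality gives $\mathbf E\xi Y^2\le\kappa s^{1-2/p}$, and we apply (a). With $p<2$, we have $\mathbf E(Y\wedge M)^2\le M^{2-p}=M^2/m$, and we apply (b). ∎

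**Lemma 9.** *If $Y\ge0$ and $\|Y\|_p\le1$, then $R(Y)\le\max_{\pi\in\Pi}R_\pi(Y)+3r$. Moreover, every $\pi\in\Pi$ satisfies*
$$\pi_k\le\varphi(\alpha_k),\qquad\sum_{k\in K_j}\pi_k\le2\varphi_j,\qquad\sum_k\frac{\pi_k}{\varphi(\alpha_k)}\le2\Lambda,\qquad\sum_k\frac{\pi_k}{\alpha_k}\le\frac{mr}M.\tag{7}$$

*Proof.* Put $g_\pi(s)=\sum_k\pi_k\min(s/\alpha_k,1)$. Given $g\in\mathcal G$, interpolate it linearly on the grid $\{k/m\}$. Call the slopes $\sigma_1\ge\dots\ge\sigma_m$, and put $\sigma_{m+1}=0$. The interpolant equals $g_\pi$ for the probability vector $\pi_k=\alpha_k(\sigma_k-\sigma_{k+1})$. It lies below $g$, so $\pi\in\Pi$.

Let $S(x)=\mathbf P(Y>x)$ and $x_0=\inf\{x\ge0:S(x)<1/m\}$, so that $x_0\le M$ and $S(x_0)\le1/m$. Then
$$\int_{x_0}^\infty g(S(x))\,dx\le R((Y-x_0)_+)\le\omega(1/m)\le r.$$
For $s\ge1/m$, concavity and Lemma 8(a) give
$$g(s)-g_\pi(s)\le g(s)-g(\lfloor ms\rfloor/m)\le\frac{g(s)}{ms}\le\frac{r\,s^{1/p-1/2}}{\sqrt m}.$$
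Take $s=S(x)$ for $x<x_0$. If $p\ge2$, the last expression is at most $r/M$. If $p<2$, it is at most $rx^{p/2-1}/\sqrt m$, since $S(x)\le x^{-p}$. In both cases its integral over $[0,x_0)$ is at most $2r$. This proves the first claim.

For (7), testing $R_\pi\le R$ on indicators gives $g_\pi\le\varphi$. Evaluating at $\alpha_k$ and at $s_j$ gives the first two bounds. The third follows from the second by summing over blocks. Evaluating at $1/m$ and using Lemma 8(b) gives the last. ∎

*Consistency.* We have $r_n\ge\omega(1/n)$. For any $\alpha\in(0,1]$, we also have $r_n\le\max\{\omega(\alpha),\omega(1)/\sqrt{n\alpha}\}$, and subadditivity gives $\omega(1)\le\lceil1/\alpha\rceil\omega(\alpha)$. Thus $r_n\to0$ exactly when $\omega(0+)=0$.

*The examples.* Upper bounds on $\omega$ come from Hölder's inequality, and lower bounds come from multiples of indicators.

- For CVaR, $\omega(\alpha)=\min(\alpha,\beta)^{1-1/p}/\beta$. The mean is the case $\beta=1$.
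- For $D_\lambda$, we have $\omega(\alpha)\le\alpha^{1-1/p}+\sqrt\lambda\,\alpha^{1/2-1/p}$ and $\varphi(\alpha)=\min\{1,\alpha+\sqrt{\lambda\alpha(1-\alpha)}\}$. The lower bound on $r_n$ uses $\alpha=1$ and $\alpha=1/n$.
- The semideviation risk of $Y\ge0$ lies between $\|Y\|_q$ and $2\|Y\|_q$. Hence $\omega(\alpha)\asymp\alpha^{1/q-1/p}$.
- For a Kullback–Leibler ball, $\varphi(\alpha)$ is the largest $t$ whose binary divergence from $\alpha$ is within the radius. Hence $\varphi(\alpha)\asymp1/\log(e/\alpha)$.

### A.2 Standard regret bounds

We use the following deterministic facts; see [21]. The usefulness of the first under heavy tails is studied in [22].

**(R1)** On a convex set of diameter at most one, projected steps along vectors $-v_t$ with step sizes $(2\sum_{i\le t}|v_i|^2)^{-1/2}$ satisfy $\sum_t\langle v_t,h_t-h\rangle\le(2\sum_t|v_t|^2)^{1/2}$ for every $h$.

**(R2)** On an interval of length $M$, projected steps of constant size $\gamma$ have regret at most $M^2/(2\gamma)+(\gamma/2)\sum_tv_t^2$.

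**(R3)** Exponential weights on $K$ items, started at the uniform distribution, has regret at most $(\log K)/\gamma+\gamma\sum_t\max_ly_{tl}^2$, provided $\gamma|y_{tl}|\le1$ throughout.

**(R4)** A Bregman projection onto a closed convex set does not increase the divergence from any point of that set. When applying this to $B$, we delete any coordinates that vanish on all of $\Pi$.

## B Additional proofs

### Proof of Proposition 2

Fix a block $j$, and drop that subscript from $s,u,\varphi,\gamma,\xi$. By (7), we have $0\le\xi_t\le1$ and $-\xi_t\le y_{tl}\le s$. Thus $y_{tl}^2\le\xi_t+s$. Put $X=\sum_t\xi_t$.

Every nonincreasing vector $a\in[0,2u]^{K_j}$ can be written as in step 1 for some probability vector $\theta$. For this $\theta$,
$$\sum_{k\in K_j}\pi_{tk}(1-I_{tk}/\alpha_k)a_k=\frac{4u\varphi}s\langle\theta,y_t\rangle.$$
Since $\log(|K_j|+1)\le\Lambda$, fact (R3) gives
$$A_j(a):=\sum_t\sum_{k\in K_j}\pi_{tk}\Big(1-\frac{I_{tk}}{\alpha_k}\Big)(a_{tk}-a_k)\le\frac{4u\varphi}s\Big[\frac\Lambda\gamma+\gamma(X+ns)\Big].\tag{8}$$

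Apply this with $a_k=2u$ for all $k$. We always have $0\le2u-a_{tk}\le2u$. If $I_{tk}=1$ and $L_t\le u$, then $2u-a_{tk}\ge u$. Hence the $t$-th summand of $A_j(a)$ is at least
$$-4u\varphi+uW_{tj}\mathbf 1\{L_t\le u\}\ge\frac{2u\varphi}s\big(\xi_t-\mathbf 1\{L_t>u\}-2s\big).$$

Let $Q=\#\{t:L_t>u\}$, so that $\mathbf EQ\le ns$ by (2). We have $\gamma\le1/4$ and $\Lambda/\gamma=4\Lambda^22^{j/2}\le4ns$. Therefore (8) yields
$$X-Q-2ns\le8ns+\tfrac12(X+ns).$$
So $X\le2Q+21ns$, and $\mathbf EX\le23ns$. ∎

### Proof of Theorem 3

Write $\bar L_t=L_t\wedge M$, and let $\mathbf E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. Apply Lemma 8(d) at a uniformly random time, using Proposition 2. For either $V_t=\bar L_t$ or $V_t=|G_t|\wedge M$, this gives
$$(\varphi_j/s_j)^2\,\mathbf E\sum_t\xi_{tj}V_t^2\le23\,nmr^2.\tag{9}$$
Fix $h\in\mathcal H$, and let $a_k^*$ be the quantile $q_{\alpha_k}$ of $L(h)$. On $K_j$, this vector is nonincreasing with entries in $[0,u_j]$.

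*Step 1: the thresholds.* Take expectations in (8), and use Proposition 2 and Lemma 8(a):
$$\mathbf EA_j(a^*)\le\frac{4u_j\varphi_j}{s_j}\cdot10\Lambda^22^{j/2}\le40\Lambda^2mr.$$
Summing over the $\Lambda$ blocks gives $\mathbf E\sum_jA_j(a^*)\le40nr$.

*Step 2: the decision.* Split $|G_t|$ at $M$, and write $W_t=\sum_j(2\varphi_j/s_j)\xi_{tj}$. By (7), $W_t\le mr/M$. The triangle inequality and $\xi_{tj}^2\le\xi_{tj}$ give
$$\Big(\sum_tW_t^2|G_t|^2\Big)^{1/2}\le\sum_j\frac{2\varphi_j}{s_j}\Big(\sum_t\xi_{tj}(|G_t|\wedge M)^2\Big)^{1/2}+\frac{mr}M\sum_t(|G_t|-M)_+.$$
By (R1), (9) and Lemma 8(c),
$$\mathbf E\sum_tW_t\langle G_t,h_t-h\rangle\le\sqrt2\big(2\Lambda r\sqrt{23nm}+nr\big)\le15nr.$$

Now define $f_t(h',a)=\sum_k\pi_{tk}[a_k+(\ell(h';Z_t)-a_k)_+/\alpha_k]$. This function is jointly convex. Its subgradient inequality at $(h_t,a_t)$ gives
$$\sum_t\langle\pi_t,c_t\rangle\le\sum_tf_t(h_t,a_t)\le\sum_tf_t(h,a^*)+\sum_tW_t\langle G_t,h_t-h\rangle+\sum_jA_j(a^*).$$
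By (3), $\mathbf E_tf_t(h,a^*)=R_{\pi_t}(L(h))\le R(L(h))$. Hence
$$\mathbf E\sum_t\langle\pi_t,c_t\rangle\le nR(L(h))+55nr.\tag{10}$$

*Step 3: the tail weights.* Put $x_{tk}=\varphi(\alpha_k)c_{tk}$. Since $0\le c_{tk}\le3M/\alpha_k$, Lemma 8(b) gives $0\le\eta x_{tk}\le1$. Let $\pi'$ be the vector in step 5 before projection. For $\pi\in\Pi$, direct calculation gives
$$B(\pi,\pi_t)-B(\pi,\pi')=\eta\langle\pi-\pi_t,c_t\rangle-\sum_k\frac{\pi_{tk}}{\varphi(\alpha_k)}\big(e^{\eta x_{tk}}-1-\eta x_{tk}\big).$$
By (R4) and (7), $B(\pi,\pi_1)\le2\Lambda\log m+1\le2\Lambda^2$. Sum over $t$, using (R4) and $e^z-1-z\le z^2$ on $[0,1]$:
$$\max_{\pi\in\Pi}\sum_t\langle\pi-\pi_t,c_t\rangle\le\frac{2\Lambda^2}\eta+\eta\sum_{t,k}\pi_{tk}\varphi(\alpha_k)c_{tk}^2.$$

On $K_j$ we have $\varphi(\alpha_k)\le2\varphi_j$ and $c_{tk}\le2u_j+I_{tk}\bar L_t/\alpha_k$. Therefore
$$\sum_{k\in K_j}\pi_{tk}\varphi(\alpha_k)c_{tk}^2\le32u_j^2\varphi_j^2+8(\varphi_j/s_j)^2\xi_{tj}\bar L_t^2.$$
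By Lemma 8(a) and (9), the sum of this over $t$ has expectation at most $216\,nmr^2$. Substituting the value of $\eta$ gives
$$\mathbf E\max_{\pi\in\Pi}\sum_t\langle\pi-\pi_t,c_t\rangle\le6nr+72nr=78nr.\tag{11}$$

*Step 4: from observed values to risks.* The best $\pi$ for $\hat h$ depends on the data. It may use levels that the algorithm rarely played, and for those levels $c_{tk}$ can have large variance. We therefore bound $c_{tk}$ from below by a variable with small variance.

Given the past, let $\tau_{tk}$ attain the maximum in (3) for $\bar L_t$ at level $\alpha_k$. Define
$$c'_{tk}:=a_{tk}+(\bar L_t-a_{tk})\tau_{tk}/\alpha_k\le c_{tk}.$$
Whatever the value of $a_{tk}$, we have $\mathbf E_tc'_{tk}=C_{\alpha_k}(L(h_t)\wedge M)$. Also $|c'_{tk}|\le3M/\alpha_k$, so $\eta\varphi(\alpha_k)|c'_{tk}|\le1$. Since $a_{tk}\le4\alpha_k^{-1/p}$, parts (a) and (d) of Lemma 8 give
$$\varphi(\alpha_k)^2\,\mathbf E_t(c'_{tk})^2\le2\varphi(\alpha_k)^2\Big(\frac{a_{tk}^2}{\alpha_k}+\frac{\mathbf E_t\tau_{tk}\bar L_t^2}{\alpha_k^2}\Big)\le34mr^2.$$

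Let $\Delta_k=\varphi(\alpha_k)\sum_t(\mathbf E_tc'_{tk}-c'_{tk})$. Applying $e^{-z}\le1-z+z^2$ for $|z|\le1$ at each time gives
$$\mathbf Ee^{\eta\Delta_k}\le\exp(34\eta^2nmr^2)\le e^{4\Lambda}.$$
Hence $\Delta:=\max(0,\Delta_1,\dots,\Delta_m)$ satisfies $\mathbf E\Delta\le(4\Lambda+\log(m+1))/\eta\le15\Lambda^2mr$. By (7), simultaneously for all $\pi\in\Pi$,
$$\sum_tR_\pi(L(h_t)\wedge M)\le\sum_t\langle\pi,c_t\rangle+2\Lambda\Delta,\qquad\mathbf E[2\Lambda\Delta]\le30nr.\tag{12}$$

*Step 5: conclusion.* The loss is convex, and $R_\pi$ is monotone and sublinear. With Lemma 8(c), this gives
$$nR_\pi(L(\hat h))\le\sum_tR_\pi(L(h_t))\le\sum_tR_\pi(L(h_t)\wedge M)+nr.$$
Maximize over $\pi\in\Pi$, and apply Lemma 9, (12), (11) and (10). We obtain
$$\mathbf ER(L(\hat h))\le R(L(h))+(3+1+30+78+55)r\le R(L(h))+170r.\qquad∎$$

### Proof of Theorem 1

Both minimax errors are nonincreasing in $n$, and $\Lambda\le\log_2(2m)$. For the upper bounds we may therefore take $n=m\Lambda^3$ and $r=r_m<\infty$. The bound on $\mathrm{Opt}_n$ is then Theorem 3.

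*Upper bound for estimation.* Let $\widehat R$ be the value of $R$ at the empirical law of $Y_1\wedge M,\dots,Y_n\wedge M$. Let $S$ and $\widehat S$ be the true and empirical survival functions of $Y$. For $g\in\mathcal G$ and $s>0$, concavity gives $|g(s')-g(s)|\le(g(s)/s)|s'-s|$. By (1) and Lemma 8(c), almost surely
$$|\widehat R-R(Y)|\le r+\int_{[0,M]\cap\{S>0\}}\frac{\varphi(S(x))}{S(x)}\,|\widehat S(x)-S(x)|\,dx.$$
We have $\mathbf E|\widehat S-S|\le\min(2S,\sqrt{S/n})$. The region where $S<1/m$ thus contributes at most $2M\varphi(1/m)\le2r$ in expectation. Elsewhere, Lemma 8(a) and Markov's inequality bound the expected integrand by $r\sqrt{m/n}\,\min(1,1/x)$. Its integral is at most $r\Lambda^{-3/2}(1+\log m)\le2r$. The total is at most $5r$.

For the lower bounds, fix $\alpha\in[1/n,1]$ and a bounded nonzero $Y\ge0$ with $\|Y\|_p\le1$ and $\mathbf P(Y>0)\le\alpha$. Bounded variables suffice in the supremum defining $\omega$. So it is enough to bound each error below by $R(Y)/(30\sqrt{n\alpha})$.

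*Lower bound for minimization.* Let $d=\lceil4n\alpha\rceil$, and let $\mathcal H$ be the centered ball of radius $1/2$. Take an unknown $\sigma\in\{\pm1\}^d$, and let $J$ be uniform on $\{1,\dots,d\}$ and independent of $Y$. The data and loss are
$$Z=(Y,X),\qquad X=\sigma_Je_J\mathbf 1\{Y>0\},\qquad\ell(h;Z)=\tfrac12Y(1-\langle X,h\rangle),$$
where $e_J$ is a standard basis vector. Condition (2) holds.

Shifting $J$ cyclically gives $d$ copies of $L(h)$ with the same law. Their average is $\frac12Y(1-\langle\sigma,h\rangle/d)$. Law invariance and sublinearity therefore give
$$R(L(h))\ge\tfrac12R(Y)\big(1-\langle\sigma,h\rangle/d\big),$$
with equality at $h=\sigma/(2\sqrt d)$.

Draw $\sigma$ uniformly. The sample reveals at most $n\alpha$ signs on average, and the other signs have conditional mean zero. By the Cauchy–Schwarz and Jensen inequalities, any learner has $\mathbf E\langle\sigma,\hat h\rangle\le\sqrt{n\alpha}/2\le\sqrt d/4$. Its expected excess risk is therefore at least
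$$\frac{R(Y)}{8\sqrt d}\ge\frac{R(Y)}{18\sqrt{n\alpha}}.\tag{13}$$
This argument does not use monotonicity.

*Lower bound for estimation.* Let $Q$ be the law of $Y$ given $Y>0$. Consider the laws
$$P_\vartheta=\cos^2\!\vartheta\;\delta_0+\sin^2\!\vartheta\;Q,\qquad0\le\vartheta\le\arcsin\sqrt{\mathbf P(Y>0)}\le2\sqrt\alpha.$$
All of them satisfy the moment bound, and their risks at the two endpoints are $0$ and $R(Y)$. Divide the parameter interval into $\lceil4\sqrt{n\alpha}\rceil$ equal parts. Some adjacent pair $\vartheta,\vartheta'$ then has a risk difference $\Delta\ge R(Y)/(5\sqrt{n\alpha})$.

The Hellinger affinity of this pair is $\cos(\vartheta-\vartheta')\ge1-1/(8n)$. Le Cam's two-point inequality gives
$$\mathrm{Est}_n\ge\frac\Delta4\Big(1-\frac1{8n}\Big)^{2n}\ge\frac{3\Delta}{16}\ge\frac{R(Y)}{30\sqrt{n\alpha}}.\qquad∎$$

### Proof of Corollary 4

Run Algorithm 1 independently $k$ times. By Markov's inequality, some output has excess risk at most $340r$, except with probability $2^{-k}$.

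Estimate the risk of each output on $k$ fresh batches of size $m\Lambda^3$, using the estimator above, and take the median. Each batch estimate is within $20r$ of the truth with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $k$ medians are within $20r$, except with probability $ke^{-k/8}$. Choosing the output with the smallest median then costs at most a further $40r$. ∎

### Proof of Theorem 5

We use the notation of Algorithm 2. Put $\bar L_t=L_t\wedge M$ and $v_t=(w_t-1)^2$, so that $v_t\le M^2/b_t^2$.

*The weights.* We have $\eta b_tv_t\le\eta M^2/b_{\min}=1/2$. Thus the scale stays positive and at most doubles in one step. If $b_t\ge b_1$, then $v_t\le\lambda$ and the scale does not increase. Hence $b_t\le2b_1$ throughout. Summing $1/b_{t+1}\le1/b_t+\eta(\lambda-v_t)$ gives the deterministic bound
$$\sum_tv_t\le\lambda n+\frac1{\eta b_1}\le3\lambda n.\tag{14}$$

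*The scale.* Fix $b\in[b_{\min},b_1]$, and let $U_t=b/b_t-1-\log(b/b_t)\ge0$. The truncation in step 4 cannot increase $U_{t+1}$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$U_{t+1}-U_t\le\eta(\lambda-v_t)(b-b_t)+\eta^2b_t^2(\lambda-v_t)^2.$$
Here $b_t^2(\lambda-v_t)^2\le M^2(4\lambda+v_t)$ and $U_1\le\frac12\log N$. Using (14) and $N\log N\le n$, we get
$$\frac12\sum_t(\lambda-v_t)(b_t-b)\le\frac94\,nM\sqrt{\lambda/N}.\tag{15}$$

*The location and the decision.* For $a\in[0,M]$, (R2) and (14) give
$$\sum_t(1-w_t)(a_t-a)\le2M\sqrt{\lambda n}.\tag{16}$$
Next, $(\sum_tw_t^2|G_t|^2)^{1/2}\le(\sum_t|G_t|^2)^{1/2}+\sqrt{3\lambda n}\max_t|G_t|$, and $\mathbf E\max_t|G_t|\le M$. For fixed $h$, fact (R1) and convexity therefore give
$$\mathbf E\sum_tw_t\big(L_t-\ell(h;Z_t)\big)\le\sqrt{2n}+M\sqrt{6\lambda n}.\tag{17}$$

*Truncation.* For any decision $h'$, the variable $T=(L(h')-M)_+$ has $\mathbf ET\le M/n$ and $\mathbf ET^2\le M^2/n$. Using $D_\lambda\le\mathrm{MS}_\lambda$ for the first bound below, and Cauchy–Schwarz with (14) for the second, we get
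$$D_\lambda(T)\le\frac Mn+M\sqrt{\frac\lambda n},\qquad\mathbf E\sum_tw_t(\ell(h;Z_t)-M)_+\le M+M\sqrt{3\lambda n}.\tag{18}$$

*The comparator.* Let $Y=L(h)\wedge M$. The partial derivatives of $\Psi$ in $a$ and $b$ are $1-w$ and $\frac12(\lambda-(w-1)^2)$, where $w=(1+(y-a)/b)_+$. Their signs show that the infimum of $\mathbf E\Psi(Y,a,b)$ may be restricted to $a\in[0,M]$ and $b\le b_1$. Raising $b$ to $b_{\min}$ costs at most $\lambda b_{\min}/2$. So there are $a\in[0,M]$ and $b\in[b_{\min},b_1]$ with
$$\mathbf E\Psi(Y,a,b)\le D_\lambda(L(h))+\tfrac12M\sqrt{\lambda/N}.\tag{19}$$

*Conclusion.* The weight $w_t$ attains the maximum in (4) at $(\bar L_t,a_t,b_t)$, and it is feasible at every other point. Since $\bar L_t\le L_t$,
$$\begin{aligned}\Psi(\bar L_t,a_t,b_t)\le{}&\Psi(\ell(h;Z_t)\wedge M,a,b)+w_t(\ell(h;Z_t)-M)_++w_t\big(L_t-\ell(h;Z_t)\big)\\&+(1-w_t)(a_t-a)+\tfrac12(\lambda-v_t)(b_t-b).\end{aligned}$$
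Given the past, the left side has expectation at least $D_\lambda(L(h_t)\wedge M)$. Average over $t$, apply (15)–(19), and use the convexity of $h\mapsto D_\lambda(L(h))$. This bounds $\mathbf ED_\lambda(L(\hat h))-D_\lambda(L(h))$ by
$$\sqrt{\frac2n}+\frac{2M}n+(3+\sqrt3+\sqrt6)M\sqrt{\frac\lambda n}+\frac{11}4M\sqrt{\frac\lambda N}.$$
Since $M\le\sqrt n$ and $N\le n$, this is at most $4/\sqrt n+10M\sqrt{\lambda/N}$. ∎

### Proof of Proposition 6

We use disjoint spherical caps, as in [23]. Let $\mathcal H$ be the centered ball of radius $1/2$. For a unit vector $v$, put $t_v(h)=(8\langle v,h\rangle-3)_+$, which lies in $[0,1]$ on $\mathcal H$.

*Part 1.* Choose an integer $k\ge2R(Y-Y')/\Gamma$; subadditivity gives $R(Y-Y')\ge\Gamma$. Take a set $\mathcal V$ of $2k^n$ unit vectors with pairwise inner products at most $1/8$. A random choice shows that such a set exists in dimension $O(n\log k)$. Distinct $v,v'\in\mathcal V$ have $|v+v'|\le3/2$, so the caps $\{t_v>0\}$ are disjoint in $\mathcal H$.

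Let $Z=(Y,Y',\zeta)$ with $\zeta\in\{0,1\}^{\mathcal V}$, and set
$$\ell(h;Z)=\frac18\Big(Y+(Y'-Y)\sum_{v\in\mathcal V}\zeta_vt_v(h)\Big).$$
This loss is convex and 1-Lipschitz on $\mathcal H$, with values in $[0,1]$. Under $P_0$, the coordinates of $\zeta$ are independent Bernoulli$(1/k)$ variables, independent of $(Y,Y')$. The law $P_v$ is the same except that $\zeta_v=1$.

Under $P_v$, the decision $v/2$ has risk $R(Y')/8$. Outside the cap of $v$, the loss has the form $\frac18(Y+t\zeta'(Y'-Y))$, where $t\in[0,1]$ and $\zeta'$ is Bernoulli$(1/k)$. Average $k$ copies of this variable whose Bernoulli indicators sum to one. Law invariance and sublinearity show that its risk is at least
$$\frac18R\Big(Y+\frac tk(Y'-Y)\Big)\ge\frac18\Big(R(Y)-\frac tkR(Y-Y')\Big)\ge\frac{R(Y')}8+\frac\Gamma{16}.$$

Finally, $P_v^n\le k^nP_0^n$ as measures. Since the caps are disjoint,
$$\frac1{|\mathcal V|}\sum_vP_v^n\big(t_v(\hat h)>0\big)\le\frac{k^n}{|\mathcal V|}=\frac12.$$
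So for some $v$, the expected excess risk is at least $\Gamma/32$.

*Part 2.* Use the loss $\frac18(Y+(Y'-Y)t_v(h))$, with $v$ uniform on the unit sphere. First run the learner on the loss $Y/8$. Its queries and output are then independent of $v$. By the spherical cap bound, each of them satisfies $\langle v,h\rangle\ge3/8$ with probability at most $e^{-d/4}$.

With probability at least $1/2$, none of them does. On that event the run on the true loss is identical, and its output has risk $R(Y)/8$. The decision $v/2$ has risk $R(Y')/8$. Averaging over $v$ gives the claim. ∎

### Proof of Corollary 7

*Lower bound.* Apply (13) with $Y=1$ and $\alpha=1$. Apply it again with $Y=n^{1/p}\mathbf 1_A$ and $\alpha=\mathbf P(A)=1/n$. These give the last two terms of $e_n$, up to constants.

For the first term, apply Proposition 6 with $Y'=1$ and $Y=1-\mathbf 1_A$, where now $\mathbf P(A)=q$. Then $\Gamma=\sqrt{\lambda q(1-q)}-q$. Its maximum over $q$ is $(\sqrt{1+\lambda}-1)/2$, which is at least $\min(\lambda,\sqrt\lambda)/5$.

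*Upper bound.* By Theorem 5, it suffices to show that
$$0\le\mathrm{MS}_\lambda(Y)-D_\lambda(Y)\le\min(\lambda/4,\sqrt\lambda)$$
whenever $Y\ge0$ and $\|Y\|_2\le1$. Let $\mu$ and $s$ be the mean and standard deviation of $Y$. Both are at most one, and we may assume $s>0$.

If $s\ge\sqrt\lambda\,\mu$, the weight $w=1+\sqrt\lambda(Y-\mu)/s$ is feasible for $D_\lambda$, and the two criteria agree. Otherwise $w=Y/\mu$ is feasible, so the difference is at most $\sqrt\lambda\,s-s^2/\mu$. This is bounded by both $\lambda\mu/4$ and $\sqrt\lambda\,s$. ∎
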